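# The Logarithmic Price of Population Heterogeneity in the Kullback–Leibler Cox Model: Finite-Sample Bounds for Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** The CoxKL method stabilizes a Cox regression in a small cohort by penalizing its Kullback–Leibler (KL) information from an external risk score. Its original guarantee is asymptotic and assumes conditions under which the unpenalized fit already behaves well. We ask how much protection an imperfect external score gives when the covariates are arbitrary. Measure the error of a risk score by its KL information over the observed risk sets, and let $\Gamma$ be the error of the external score. For right-censored data from a Cox model whose design, with an intercept, has rank $q$, we show that CoxKL with the best weight has error at most $(1+\varepsilon)\,q\log(1+\Gamma/q)$ plus a computable remainder, with high probability. If the true and external log-risk scores have bounded range and follow-up satisfies a logarithmic moment condition, the expected remainder is at most a constant multiple of the number of covariates. The leading constant one cannot be improved. On some designs the ordinary Cox fit has error at least of order $q\log(n/q)$, while our bound does not depend on the sample size $n$. A data-driven weight attains the same order in squared Hellinger loss, and in KL loss up to a factor linear in the range of the discrepancy between the two scores.

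**Key words:** Brascamp–Lieb inequality; Data integration; Leverage; Oracle inequality; Partial likelihood; Survival analysis.

## 1. Introduction

Survival models for under-represented populations are often fitted with few events per covariate. Genetic covariates add to the difficulty, because they can be nearly collinear or carried by very few subjects. The partial likelihood can then fit the observed order of failures far too closely, and its maximum need not exist.

Our question comes from the CoxKL method of Wang et al. (2023), which borrows from a risk score published for another population. At each failure time, the external score and the fitted model both assign probabilities to the subjects at risk. The KL information between these assignments is summed over failures and subtracted, with weight $\eta$, from the log-partial likelihood. Wang et al. study the asymptotic mean squared error for a fixed number of bounded covariates and a nonsingular information matrix. Under those conditions, however, the internal fit is already reliable. It is natural to ask whether an external score, even a rather poor one, can take the place of the conditions.

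Existing finite-sample results do not answer this question. The oracle inequalities for the Cox lasso of Huang et al. (2013) and Kong and Nan (2014) rely on bounded covariates and compatibility-type conditions. Underwood et al. (2025) and Wang, Zhang, Yang and Li (2026) study other ways of using an external survival model, by convex aggregation and as an offset. The logistic analogue of the CoxKL penalty is a conjugate prior, and its proportional asymptotics have been studied (Sterzinger, 2026).

The closest results for arbitrary designs concern logistic regression. Qian, Rakhlin and Zhivotovskiy (2024) obtain regret of order $p\log n$ with design-dependent priors. Chardon, Pathak and Zhivotovskiy (2026) show that the worst-case log-likelihood ratio has exact order $p\log(en/p)$ for $n\ge p\ge3$. Thus the unpenalized logistic fit pays a logarithm of the sample size for the absence of design conditions.

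We show that for CoxKL this logarithm involves the heterogeneity instead of the sample size. The main obstacle is that the CoxKL penalty is built from the risk sets, which depend on the outcomes. It therefore cannot serve as a prior in a mixture argument, as conjugate priors do in Chowdhury et al. (2023). We use a heavy-tailed prior built from the leverages of the subjects and normalize it by the Brascamp–Lieb inequality. Its logarithm turns out to be controlled by the logarithm of the CoxKL penalty.

Our results are the following: (1) a bound, valid simultaneously for all coefficients and without proportional hazards, on how much the partial likelihood can overfit, in terms of the CoxKL penalty and an observable index; (2) under the Cox model, an oracle inequality for CoxKL that is logarithmic in the heterogeneity; (3) a data-driven weight with a guarantee of the same order in squared Hellinger loss; and (4) lower bounds showing that no choice of weight improves the logarithm or its leading constant in the worst case.

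Section 2 fixes the notation. Section 3 gives an identity for the loss and defines the index and the tuning rule. Section 4 states the upper bounds, and Section 5 gives two settings in which they are attained. Section 6 discusses limitations. All proofs are in the Supporting Information at the end of the paper.

## 2. Notation and Model Setup

### 2.1 Internal cohort

Subject $i=1,\dots,n$ has time-independent covariates $Z_i\in\mathbb R^p$, failure time $T_i$ and censoring time $C_i$. Put $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Failures are observed at distinct times $t_1<\dots<t_K$, and we work on the event $K\ge1$. Let $I_k$ be the subject who fails at $t_k$ and let $R_k=\{i:X_i\ge t_k\}$. The working Cox model has risk-set probabilities and log-partial likelihood

$$
P_k^\beta(i)=\frac{\exp(Z_i^\top\beta)}{\sum_{j\in R_k}\exp(Z_j^\top\beta)}\quad(i\in R_k),\qquad \ell(\beta)=\sum_{k=1}^K\log P_k^\beta(I_k).
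$$

Let $P_k^*$ be the true distribution of $I_k$ given the past and the occurrence of a failure at $t_k$, and put $\ell^*=\sum_k\log P_k^*(I_k)$. All risk-set probabilities are zero outside $R_k$.

For a distribution $P$ and a vector $y$, write $Py=\sum_iP(i)y_i$. Functions of vectors act coordinatewise. We use

$$
d_{KL}(P\|Q)=\sum_iP(i)\log\frac{P(i)}{Q(i)},\qquad d_H^2(P,Q)=\sum_i\{P(i)^{1/2}-Q(i)^{1/2}\}^2,
$$

and the standard inequality $d_H^2\le d_{KL}$. The letters $c$ and $C$ without subscripts denote positive universal constants.

### 2.2 External risk scores and the CoxKL estimator

The external model supplies real numbers $r_1,\dots,r_n$, which need not be linear in the covariates. Put $\widetilde S_k=\sum_{j\in R_k}e^{r_j}$ and $\widetilde P_k(i)=e^{r_i}/\widetilde S_k$ for $i\in R_k$. For $\eta>0$, the CoxKL estimator $\hat\beta(\eta)$ maximizes

$$
\ell_\eta(\beta)=\ell(\beta)-\eta D(\beta),\qquad D(\beta)=\sum_{k=1}^Kd_{KL}(\widetilde P_k\|P_k^\beta).
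$$

When the internal Cox model holds with coefficient $\beta_0$, define

$$
\Gamma=D(\beta_0),\qquad L(\eta)=\sum_{k=1}^Kd_{KL}\big(P_k^{\hat\beta(\eta)}\,\|\,P_k^{\beta_0}\big).
$$

The quantity $\Gamma$ is the heterogeneity measure of Wang et al. (2023), evaluated at the truth. The loss $L(\eta)$ is the same measure with the fitted score in place of the external one. Both are sums over failures, and for the ordinary Cox fit in a regular problem the loss is asymptotically $\chi^2_p/2$. We also use the weaker loss

$$
H^2(\beta)=\sum_{k=1}^Kd_H^2(P_k^\beta,P_k^*).
$$

## 3. Proposed Methods

### 3.1 An identity for the loss

Proposition 1 separates the loss into a heterogeneity term and an overfitting term. It is the usual Bregman identity for exponential families, applied to the risk sets.

**Proposition 1.** *For every $\eta>0$ the maximum of $\ell_\eta$ is attained, and for any maximizer*

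$$
(1+\eta)L(\eta)=\eta\Gamma+\max_\beta\{\ell(\beta)-\ell(\beta_0)-\eta D(\beta)\}.\tag{1}
$$

We define $L(0)=\sup_\beta\ell(\beta)-\ell(\beta_0)$. This is the limit of $L(\eta)$ as $\eta\downarrow0$, and it equals the loss of the ordinary Cox estimator whenever that estimator exists.

### 3.2 An exposure index

Consider the matrix with rows $(1,Z_i^\top)$, $i\in R_1$. Let $q\le p+1$ be its rank, and let $c_i$ be the diagonal entries of its hat matrix. These leverages satisfy $0<c_i\le1$ and $\sum_ic_i=q$.

For $1\le m\le K$, define the exposure of subject $i$ by

$$
W_i(m)=\sum_{k=1}^m\frac{\widetilde S_m}{\widetilde S_k}\,\widetilde P_k(i).
$$

This is the total probability that the external score gives to subject $i$ over the first $m$ failures, discounted by the depletion of the risk set. Fix a number $\omega$ with $\max_ic_i\le\omega\le1$. It may depend on the covariates, the scores and $R_1$, but not on later outcomes. The *exposure index* is

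$$
\Xi=\min_{1\le m\le K}\ \sum_{i\in R_1}c_i\left[\log\left\{1+\frac{\omega}{W_i(m)}\right\}+\frac{\delta_i}{\omega}\right].\tag{2}
$$

*Remark 1*: The index is computed from the data without fitting a Cox model, and it is unchanged by invertible affine recoding of the covariates. The choice $\omega=1$ is always allowed. Smaller values are useful for rare diseases, as Section 5.2 shows.

### 3.3 Tuning parameter selection

The best weight depends on the unknown $\Gamma$. As a data-driven alternative, let

$$
\check\beta\in\arg\max_\beta\big[\ell(\beta)-4q\log\{1+D(\beta)/q\}\big],\qquad \check\eta=\frac{4q}{q+D(\check\beta)}.\tag{3}
$$

The gradient equation for (3) says that $\nabla\ell_{\check\eta}(\check\beta)=0$. Since $\ell_{\check\eta}$ is concave, $\check\beta$ is a CoxKL estimator with weight $\check\eta$. It can therefore be found by a search along the CoxKL path over $0<\eta\le4$, without splitting the cohort.

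## 4. Theoretical Properties

We use the following conditions.

- **(C1).** There are increasing $\sigma$-fields $\mathcal B_1\subset\mathcal B_2\subset\cdots$ such that the covariates and external scores are $\mathcal B_1$-measurable, and $\{K\ge k\}$, $R_k$ and $I_1,\dots,I_{k-1}$ are $\mathcal B_k$-measurable. On $\{K\ge k\}$, the conditional distribution of $I_k$ given $\mathcal B_k$ is $P_k^*$, which is positive on $R_k$.
- **(C2).** $P_k^*=P_k^{\beta_0}$ for all $k$.
- **(C3).** Given the covariates and scores, all failure and censoring times are independent. The cumulative hazard of $T_i$ is $\theta_i\Lambda_0(t)$, with $\Lambda_0$ continuous and $1\le\theta_i\le e^B$. Moreover, $\max_ir_i-\min_ir_i\le B$ and $\mathrm E\log_+\{1/\Lambda_0(C_i)\}\le A$ for all $i$.

Condition (C1) is the sequential description behind the partial likelihood (Cox, 1975), and (C2) says that the internal Cox model is correct. Condition (C3) is used only in Lemma 2. Its moment condition allows censoring arbitrarily close to time zero, for example uniform censoring with a Weibull baseline. None of the conditions restricts the eigenvalues or leverages of the design, or the ratio $p/n$.

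**Lemma 1.** *For every $\beta$ and $1\le m\le K$ there is a number $a$ such that $d_i=Z_i^\top\beta-r_i-a$ satisfies*

$$
\sum_{i\in R_1}c_i\log\Big\{2+|d_i|\sqrt{\omega/c_i}\Big\}\le q\log\Big\{\frac52+\frac{8D(\beta)}q\Big\}+\sum_{i\in R_1}c_i\log\Big\{1+\frac{\omega}{W_i(m)}\Big\}.
$$

Lemma 1 is deterministic. A subject who leaves early is barely constrained by the penalty, but the resulting cost is only that subject's leverage times a logarithm.

**Lemma 2.** *If (C3) holds and $\omega=1$, then $\mathrm E\,\Xi\le C(p+1)(1+A+B)$, where $\Xi=0$ if $K=0$.*

Thus the index is of order $p$ for every design and sample size when $A$ and $B$ are bounded. The range of the log-risk scores enters linearly rather than exponentially. We can now state the basic inequality.

**Theorem 1.** *Assume (C1), and fix $0<s\le1/2$ and $0<\alpha<1$. With probability at least $1-\alpha$, simultaneously for all $\beta\in\mathbb R^p$,*

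$$
(1-s)\{\ell(\beta)-\ell^*\}+\frac s2H^2(\beta)\le(1+s)\left[q\log\Big\{1+\frac{D(\beta)}q\Big\}+\Xi\right]+2q\log\frac4s+3\log\frac2\alpha.\tag{4}
$$

Theorem 1 says that a fit can beat the truth by much more than $q+\Xi$ only if it lies exponentially far from the external score. The right side of (4) is observable, and the external score need not be accurate. Combining the theorem with Proposition 1 answers the question of Section 1.

**Theorem 2.** *Assume (C1) and (C2), and fix $0<s\le1/2$ and $0<\alpha<1$. Put $\lambda=(1+s)/(1-s)$ and*

$$
\mathcal R=3\Xi+5q\log(4/s)+6\log(2/\alpha).
$$

*With probability at least $1-\alpha$, simultaneously for all $\eta>0$,*

$$
L(\eta)\le\frac{\eta\Gamma+\lambda q\log(1+1/\eta)+\mathcal R}{1+\eta}.\tag{5}
$$

*On the same event, if $\Gamma>0$, the weight $\eta^*=q/\Gamma$ gives*

$$
L(\eta^*)\le\frac{\Gamma}{\Gamma+q}\left\{\lambda q\log\Big(1+\frac\Gamma q\Big)+q+\mathcal R\right\}.\tag{6}
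$$

Used alone, the external score has loss $\Gamma$. By (6), using it in CoxKL costs only the logarithm of $\Gamma/q$ per dimension, apart from the remainder. The factor $\lambda$ can be made arbitrarily close to one.

*Remark 2*: Let $b$ be the range of $r_i-Z_i^\top\beta_0$ over $i\in R_1$. Then $\widetilde P_k\le e^bP_k^{\beta_0}$, so $\Gamma\le Kb$. Because (5) is simultaneous in $\eta$, the simple weight $\eta=q/K$ satisfies $L(q/K)\le\lambda q\log(1+K/q)+bq+\mathcal R$. The logarithm now involves only the number of events per variable.

The rule (3) adapts to $\Gamma$ itself.

**Theorem 3.** *Assume (C1) and (C2), fix $0<\alpha<1$, and put*

$$
\Psi=4q\log(1+\Gamma/q)+3\Xi+9q+6\log(2/\alpha).
$$

*With probability at least $1-\alpha$, and with $b$ as in Remark 2,*

$$
H^2(\check\beta)\le2\Psi,\qquad L(\check\eta)\le(14+5b)\Psi.
$$

The Hellinger bound requires no bound on $b$. Remark 3 shows that, for rules based on the failure order, the KL bound cannot be made free of $b$.

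## 5. Sharpness

We give two settings in which the logarithm in Theorem 2 is attained. Both satisfy (C1) and (C2), and both use the constant external score $r_i=0$. The lower bounds cover every weight, including one chosen with knowledge of $\beta_0$.

### 5.1 Setting I: the leading constant

Take $n=p+1$ uncensored subjects. Let $Z_i$ be the $i$th coordinate vector for $i\le p$, let $Z_n=0$, and let $\beta_0=(\nu,0,\dots,0)^\top$ with $\nu>0$. Here $q=n$ and $\omega=1$.

**Theorem 4.** *In Setting I, for every order of failures, $\Xi\le4q$, $L(0)\ge q\log q-2q$, and*

$$
\inf_{\eta\ge0}L(\eta)\ge q\log\min\Big(\frac\Gamma{2q},\,q\Big)-2q.\tag{7}
$$

Subject 1 fails first with probability at least $1-ne^{-\nu}$, and then $\Gamma=\log\{(e^\nu+n-1)/n\}-\nu/n$. Let $\nu=nx$, where $x\to\infty$ and $x\le n$. Applying (6) with $s$ and $\alpha$ tending to zero slowly, together with (7), gives

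$$
\inf_{\eta\ge0}L(\eta)=\{1+o_p(1)\}\,q\log(\Gamma/q).
$$

Hence the leading constant one is exact.

*Remark 3*: Keep this design, but allow any $\beta_0$, and consider a rule that chooses $\eta$ from the failure order. If it always chooses zero, its loss at $\beta_0=0$ is $\log n!$, although $\Gamma=0$. Otherwise it chooses some $\eta_0>0$ for some order. Send $\beta_0$ to infinity so that this order has probability tending to one. Then $\Gamma\to\infty$, and taking $\beta=0$ in (1) gives $(1+\eta_0)L(\eta_0)\ge\eta_0\Gamma-\log n!$. So no such rule has KL loss of order $q\log(2+\Gamma/q)$ uniformly in $q$ and $\beta_0$.

### 5.2 Setting II: a rare disease with fixed dimension

The second setting adapts the rare-event polynomial designs of Chardon et al. (2026). Fix integers $K\ge1$ and $M\ge4K$. There are blocks $0,1,\dots,K$ of $M$ subjects each, so $n=(K+1)M$. Each block other than block 0 has three covariates of its own. They equal $1$, $\cos(2\pi j/M)$ and $\sin(2\pi j/M)$ for its $j$th member and vanish outside the block. Thus $p=3K$ and $q=3K+1$.

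The true log relative risk is zero in block 0 and $\nu\ge0$ elsewhere. Follow-up stops at the $K$th failure. We take $\omega=3/M$.

**Theorem 5.** *In Setting II, $\Xi\le4q$ always, and $\mathrm EL(0)\ge cq\log M-Cq$. If $\nu\ge8K$, then $\nu/4\le\Gamma\le\nu$ always, and*

$$
\mathrm E\inf_{\eta\ge0}L(\eta)\ge cq\log\min(M,\nu/q)-Cq.
$$

Fix $p$ and $\nu$ and let $n\to\infty$. The expected loss of the ordinary Cox fit diverges at least as fast as $q\log(n/q)$. By (5), the loss of CoxKL stays bounded in probability for every fixed $\eta>0$. The external score removes the dependence on $n$ even though it contains no information about who is at risk. Theorem 5 also shows that the order $q\log(\Gamma/q)$ occurs in fixed dimension.

## 6. Discussion

An external score does more than reduce the variance of a regular estimator. Through the CoxKL penalty it limits overfitting on designs where the usual Cox theory does not apply. When the exposure index is of order $q$, the worst-case loss with the best weight is asymptotic to $q\log(\Gamma/q)$ as $\Gamma/q\to\infty$ with $\Gamma\le q^2$.

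The results have several limits. The losses concern the observed risk sets, and without design conditions they do not control the error of individual coefficients. We have not treated tied failures, delayed entry or time-dependent covariates. The numerical constants in the remainders are conservative, and we make no claim that (3) outperforms cross-validation in practice. Finally, the index can be large when a high-leverage subject has very little exposure. We do not know whether it can be dropped when the external score is exactly correct.

## Supporting Information

### S1. Proof of Proposition 1

The objective depends on $\beta$ only through $(Z_i^\top\beta)_{i\in R_1}$ modulo constants. When this vector tends to infinity modulo constants, $D(\beta)\ge d_{KL}(\widetilde P_1\|P_1^\beta)\to\infty$. Since $\ell\le0$, the maximum of $\ell_\eta$ is attained. The same argument applies to (3).

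Let $\Phi(\beta)=\sum_k\log\sum_{j\in R_k}\exp(Z_j^\top\beta)$. Then $\ell_\eta+(1+\eta)\Phi$ is affine. At a maximizer $\hat\beta$ the gradient of $\ell_\eta$ vanishes, so

$$
\ell_\eta(\hat\beta)-\ell_\eta(\beta_0)=(1+\eta)\{\Phi(\beta_0)-\Phi(\hat\beta)-\nabla\Phi(\hat\beta)^\top(\beta_0-\hat\beta)\}=(1+\eta)L(\eta).
$$

The left side equals the right side of (1). ∎

### S2. Proof of Lemma 1

Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. This function is even and convex, and

$$
e^t-1-t\ge h(t)/2,\qquad h(t+t')\le2h(t)+2h(t'),\qquad h(t)\ge\sigma|t|-\sigma^2/2\quad(0\le\sigma\le1).\tag{8}
$$

The first inequality follows by comparing derivatives, and the second from convexity and $h(2t)\le4h(t)$. The third is a tangent-line bound.

Put $y_i=Z_i^\top\beta-r_i$ and $a_k=\log\widetilde P_ke^y$. Then

$$
d_{KL}(\widetilde P_k\|P_k^\beta)=a_k-\widetilde P_ky=\widetilde P_k\{e^{y-a_k}-1-(y-a_k)\}\ge\tfrac12\widetilde P_kh(y-a_k).
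$$

Choose $a=\widetilde P_my$. For $k\le m$, let $\kappa_k=\widetilde S_m/\widetilde S_k\le1$. The risk sets are nested, so $\widetilde P_k\ge\kappa_k\widetilde P_m$. Jensen's inequality gives

$$
\kappa_kh(a-a_k)\le\kappa_k\widetilde P_mh(y-a_k)\le\widetilde P_kh(y-a_k).
$$

By the second inequality in (8),

$$
\kappa_k\widetilde P_kh(y-a)\le4\widetilde P_kh(y-a_k)\le8\,d_{KL}(\widetilde P_k\|P_k^\beta).
$$

Summing over $k\le m$, and writing $W_i=W_i(m)$, we obtain $\sum_iW_ih(d_i)\le8D(\beta)$.

Apply the third inequality in (8) with $\sigma^2=c_i/\omega\le1$:

$$
2+|d_i|\sqrt{\omega/c_i}\le\frac52+\frac{\omega h(d_i)}{c_i}\le\Big(1+\frac\omega{W_i}\Big)\Big\{\frac52+\frac{W_ih(d_i)}{c_i}\Big\}.
$$

Take logarithms, multiply by $c_i$ and sum. Jensen's inequality with weights $c_i/q$, applied to the last factor, completes the proof. ∎

### S3. Proof of Lemma 2

Condition on the covariates and scores. After a change of time we may take $\Lambda_0(t)=t$. Let $\tau=e^{-B-4A}/4$. Markov's inequality gives $\Pr(C_i<\tau)\le1/4$, and $\Pr(T_i<\tau)\le e^B\tau\le1/4$. Hence the number of subjects with $X_i\ge\tau$ stochastically dominates a binomial$(n,1/2)$ variable. If $Y$ is the maximum of this number and one, then $\mathrm E(n/Y)\le4$.

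*Step 1: the number of failures.* Let $N(t)$ count the observed failures up to time $t$, and put

$$
\xi=\sup_{0<t\le\tau}\frac{nt}{\max\{1,N(t)\}}.
$$

For $t\le\tau$ we have $\Pr(T_i\le t,\,C_i\ge\tau)\ge\frac34(1-e^{-t})\ge t/2$. A quantile coupling therefore gives independent uniform variables $U_i$ with $N(t)\ge\#\{i:U_i\le t/2\}$ for all $t\le\tau$. With $U_{(n+1)}=1$, it follows that $\xi\le4n\max_{j\le n+1}U_{(j)}/j$. The sequence $U_{(j)}/j$, $j=n+1,\dots,1$, is a martingale with mean $1/(n+1)$. Doob's inequality yields $\Pr(\xi>4x)\le1/x$, so $\mathrm E\log_+\xi\le1+\log4$.

*Step 2: the exposures.* Take $m=\max\{1,N(\tau)\}$. We claim that for $i\in R_1$,

$$
W_i(m)\ge e^{-2B}\,\frac{Y\min(X_i,\tau)}{n\xi}.\tag{9}
$$

If $N(\tau)\ge1$, each nonzero term of $W_i(m)$ is at least $e^{-2B}Y/n^2$. The number of such terms is $N\{\min(X_i,\tau)\}$, which is at least one and hence at least $n\min(X_i,\tau)/\xi$. If $N(\tau)=0$, then $\xi=n\tau$ and $W_i(1)\ge e^{-B}/n$. This proves (9) in both cases.

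With $g(t)=-\log\min(t,\tau)$, we conclude that

$$
\log\{1+1/W_i(m)\}\le\log2+2B+\log_+\xi+\log(n/Y)+g(X_i).\tag{10}
$$

Also, $\mathrm Eg(X_i)\le\log(1/\tau)+A+B+1$.

*Step 3: averaging against the leverages.* The leverages are functions of $R_1$ and sum to at most $p+1$. Given $(t_1,R_1,I_1)$, a subject $i\in R_1\setminus\{I_1\}$ has its original distribution conditioned on $X_i\ge t_1$. Since $g$ is nonincreasing, the conditional mean of $g(X_i)$ is at most $\mathrm Eg(X_i)$. By (10), the logarithmic terms in (2) with $i\ne I_1$ have total expectation at most $C(p+1)(1+A+B)$.

For the first case, put $n_1=|R_1|$ and use $W_{I_1}(m)\ge e^{-2B}/n_1^2$. We have

$$
\mathrm E(c_{I_1}\mid t_1,R_1)\le(p+1)\min(1,e^B/n_1),\qquad \min(1,e^B/n_1)\log n_1\le B+1.
$$

Its logarithmic term thus has expectation at most $C(p+1)(1+B)$. Finally, $\sum_i\delta_ic_i\le p+1$. ∎

### S4. Proof of Theorem 1

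The proof is a mixture argument. Gaussian perturbation of a comparator is a standard device (Kakade and Ng, 2004). Using concavity to average near a maximizer goes back to Blum and Kalai (1999), and was applied to generalized linear models by Lee, Yun and Jun (2024). For squared loss, a design-adapted penalty gives a term of the form $p\log(1+1/\eta)$ in Gaillard et al. (2019).

We use the geometric form of the Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Ball, 1989). It states that if unit vectors $u_i\in\mathbb R^q$ and numbers $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=\mathrm{Id}_q$, then for nonnegative integrable functions $f_i$,

$$
\int_{\mathbb R^q}\prod_if_i(u_i^\top x)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.\tag{11}
$$

*Step 1: the prior.* Condition on $\mathcal B_1$. Choose a matrix whose $q$ orthonormal columns span the column space of $(1,Z_i^\top)_{i\in R_1}$. Its rows have the form $\sqrt{c_i}\,u_i^\top$ with $u_i$ a unit vector, and $\sum_ic_iu_iu_i^\top=\mathrm{Id}_q$. Put

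$$
\sigma_i=\sqrt{c_i/\omega}\le1,\qquad y_i(x)=\sigma_iu_i^\top x.
$$

As $x$ ranges over $\mathbb R^q$, the vector $y(x)$ ranges over that column space. Let $f(t)=(s/2)(1+|t|)^{-1-s}$, a probability density, and define

$$
\mu(x)=\prod_{i\in R_1}f(u_i^\top x-r_i/\sigma_i)^{c_i}.
$$

By (11), $\int\mu\le1$.

*Step 2: two events of high probability.* Define a distribution on $R_k$ and a likelihood ratio by

$$
Q_k^x(i)\propto P_k^*(i)^se^{(1-s)y_i(x)},\qquad V(x)=\prod_{k=1}^K\frac{Q_k^x(I_k)}{P_k^*(I_k)}.
$$

By (C1) and $K\le n$, each $V(x)$ has conditional mean one. Fubini's theorem and Markov's inequality show that, with probability at least $1-\alpha/2$,

$$
\int V(x)\mu(x)\,dx\le2/\alpha.\tag{12}
$$

Next let $J_k=\sum_iP_k^*(i)\sigma_i^2$ and $J=\sum_kJ_k$. Since $0\le\sigma_i^2\le1$, convexity gives

$$
\mathrm E\{\exp(-\sigma_{I_k}^2)\mid\mathcal B_k\}\le1-(1-e^{-1})J_k\le\exp\{-(1-e^{-1})J_k\}.
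$$

Hence $\exp\{(1-e^{-1})J-\sum_i\delta_i\sigma_i^2\}$ has mean at most one. With probability at least $1-\alpha/2$,

$$
J\le1.6\Big\{\sum_i\delta_ic_i/\omega+\log(2/\alpha)\Big\}.\tag{13}
$$

The rest of the proof is deterministic on the intersection of (12) and (13).

*Step 3: the likelihood ratio near a given $\beta$.* Let $m$ attain the minimum in (2), and take $a$ and $d_i$ from Lemma 1. Choose $x_0$ with $y_i(x_0)=Z_i^\top\beta-a$. Let $\gamma$ be an auxiliary standard normal vector in $\mathbb R^q$, and put

$$
x=x_0+\frac s{1-s}\gamma,\qquad v=y(\gamma),\qquad G_k(i)=\frac{P_k^*(i)e^{v_i}}{P_k^*e^v}.
$$

Then $v_i\sim N(0,\sigma_i^2)$ and $Q_k^x=(P_k^\beta)^{1-s}G_k^s/\zeta_k$, where $\zeta_k$ is the normalizing sum.

For $z,z'\ge0$, the weighted arithmetic–geometric mean inequality gives $z^{1-s}(z')^s\le(1-2s)z+2s\sqrt{zz'}$. Thus $\zeta_k\le1-s\,d_H^2(P_k^\beta,G_k)$. By the triangle inequality for $d_H$,

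$$
-\log\zeta_k\ge s\,d_H^2(P_k^\beta,G_k)\ge\frac s2d_H^2(P_k^\beta,P_k^*)-s\,d_{KL}(P_k^*\|G_k).
$$

Because $v$ has mean zero,

$$
\mathrm E_\gamma d_{KL}(P_k^*\|G_k)=-\mathrm E_\gamma\log\frac{G_k(I_k)}{P_k^*(I_k)}=\mathrm E_\gamma\log P_k^*e^v\le\sum_iP_k^*(i)(e^{\sigma_i^2/2}-1)\le0.65J_k.
$$

Summing over $k$ yields

$$
\mathrm E_\gamma\log V(x)\ge(1-s)\{\ell(\beta)-\ell^*\}+\frac s2H^2(\beta)-1.3sJ.\tag{14}
$$

*Step 4: the prior near $\beta$.* We have $u_i^\top x-r_i/\sigma_i=d_i/\sigma_i+\{s/(1-s)\}u_i^\top\gamma$, and the last term has mean absolute value at most one. Jensen's inequality and Lemma 1 give

$$
\begin{aligned}
-\mathrm E_\gamma\log\mu(x)&\le q\log\frac2s+(1+s)\sum_ic_i\log(2+|d_i|/\sigma_i)\\
&\le q\log\frac2s+(1+s)\Big[q\log8+q\log\Big\{1+\frac{D(\beta)}q\Big\}+\sum_ic_i\log\Big\{1+\frac\omega{W_i(m)}\Big\}\Big].
\end{aligned}\tag{15}
$$

*Step 5: combining the bounds.* The differential entropy of $x$ is $q\log\{s\sqrt{2\pi e}/(1-s)\}\ge q\log(4s)$. Apply Jensen's inequality to (12) with respect to the law of $x$:

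$$
\log(2/\alpha)\ge\mathrm E_\gamma\log V(x)+\mathrm E_\gamma\log\mu(x)+q\log(4s).
$$

Insert (13)–(15). For $s\le1/2$ we have $2.08s\le1+s$, $1+2.08s\le3$, and

$$
\log(2/s)-\log(4s)+(1+s)\log8\le2\log(4/s).
$$

These inequalities give (4). ∎

### S5. Proofs of Theorems 2 and 3

*Theorem 2.* Under (C2), $\ell^*=\ell(\beta_0)$. Divide (4) by $1-s$ and drop the Hellinger term. Since $1<\lambda\le3$,

$$
\ell(\beta)-\ell(\beta_0)\le\lambda q\log\{1+D(\beta)/q\}+3\Xi+4q\log(4/s)+6\log(2/\alpha).
$$

Put $z=\eta D(\beta)/q$. Then $1+D(\beta)/q\le(1+1/\eta)(1+z)$, and

$$
\lambda\log(1+z)-z\le3\log3-2\le\log(4/s).
$$

The maximum in (1) is therefore at most $\lambda q\log(1+1/\eta)+\mathcal R$. This proves (5), and (6) follows by substitution. ∎

*Theorem 3.* The first part follows the minimum-complexity argument of Barron and Cover (1991). Write $\varphi(\beta)=q\log\{1+D(\beta)/q\}$ and $\mathcal R_0=3\Xi+9q+6\log(2/\alpha)$. The definition (3) and Theorem 1 with $s=1/2$ give

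$$
4\varphi(\check\beta)-4\varphi(\beta_0)\le\ell(\check\beta)-\ell(\beta_0)\le3\varphi(\check\beta)+\mathcal R_0-\tfrac12H^2(\check\beta).
$$

Hence $\varphi(\check\beta)+H^2(\check\beta)/2\le\Psi$. This proves the Hellinger bound and shows that $\ell(\check\beta)-\ell(\beta_0)\le4\Psi$.

If $P\le e^bQ$, then $d_{KL}(P\|Q)\le(2+b)d_H^2(P,Q)$ (Birgé and Massart, 1998). This follows by summing the elementary inequality $t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2$ against $Q$, with $t=P/Q$. Together with the triangle inequality for $d_H$, it gives

$$
\Gamma\le2(2+b)\{D(\check\beta)+H^2(\check\beta)\}.
$$

Also $\check\eta D(\check\beta)\le4q\le\Psi/2$. By (1),

$$
L(\check\eta)\le4\Psi+\frac{\check\eta\Gamma}{1+\check\eta}\le4\Psi+2(2+b)(\Psi/2+2\Psi)=(14+5b)\Psi.
$$

∎

### S6. Proof of Theorem 4

All leverages equal one. With $m=\lceil n/2\rceil$, the $j$th case has exposure at least $\min(j,m)/(2n)\ge j/(4n)$. Thus $\Xi\le n+\sum_j\log(5n/j)\le4n$.

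The number $e^{\ell(\beta_0)}$ is the probability of the observed order. It is at most the probability of the induced order of subjects $2,\dots,n$, which is $1/(n-1)!$.

Given $\eta>0$, let $t=1/(n\eta)$, and choose $\beta$ so that the score of $I_k$ is $-tk$ up to a common constant. Then

$$
P_k^\beta(I_k)\ge1-e^{-t}\ge\frac1{1+n\eta},\qquad D(\beta)\le\sum_k\frac{t(n-k)}2\le\frac n{4\eta}.
$$

The second bound holds because, for $r=0$, each KL term is at most the largest score in the risk set minus the average score. Since $\log(n-1)!\ge n\log n-n-\log n$, identity (1) gives

$$
(1+\eta)L(\eta)\ge\eta\Gamma-n\log(\eta+1/n)-2n.
$$

Letting $\eta\downarrow0$ proves the bound on $L(0)$.

Put $z=\min\{\Gamma/(2n),n\}$. From $\log u\le u-1$ we get $-\log(\eta+1/n)\ge\log z-z\eta$. Therefore

$$
(1+\eta)L(\eta)\ge n(z\eta+\log z-2)\ge(1+\eta)\,n(\log z-2),
$$

which is (7). ∎

### S7. Proof of Theorem 5

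*Step 1: the index.* The leverages are $1/M$ in block 0 and $3/M$ elsewhere, and $n/2\le|R_k|\le n$. Take $m=K$. A subject who does not fail has $W_i\ge K/(2n)$, so $\omega/W_i\le12$. A case has $\omega/W_i\le6(K+1)$, and the cases have total leverage at most $3/4$. Hence

$$
\Xi\le q\log13+\tfrac34\log(6K+7)+K\le4q.
$$

*Step 2: blocks with one failure.* Every true risk-set probability is at most $1/\{K(M-1)\}\le3/n$. In particular, $\ell(\beta_0)\le K\log(3/n)$.

Let $N_1$ be the number of blocks among $1,\dots,K$ with exactly one failure. At each step, a given one of these blocks is hit with conditional probability at most $1/(K-1/4)$. If it has not yet been hit, that probability is at least $1/(K+1)$. So it is hit exactly once with probability at least

$$
\frac K{K+1}\Big(1-\frac1{K-1/4}\Big)^{K-1}\ge\frac18,
$$

where the power is one if $K=1$. Thus $\mathrm EN_1\ge K/8$.

*Step 3: a score that overfits.* Let $0<\eta\le1$, and put

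$$
\rho=\frac1M\sum_{j=1}^M\exp\left[-\frac{1-\cos(2\pi j/M)}\eta\right].
$$

Since $1-\cos\phi\ge2\phi^2/\pi^2$ for $|\phi|\le\pi$, comparison with a Gaussian integral gives $\rho\le1/M+\sqrt\eta$. Also $\rho\le1$.

In each of the $N_1$ blocks, let $j_0$ be the position of the case, and give member $j$ the score

$$
y_j=-\log\rho-\frac{1-\cos\{2\pi(j-j_0)/M\}}\eta.
$$

Give all other subjects score zero. These scores have the form $Z_i^\top\beta$, they are at least $-2/\eta$, and their exponentials sum to $n$. Consequently,

$$
\ell(\beta)\ge-N_1\log\rho-K\log n,\qquad D(\beta)\le K(\log2+2/\eta).
$$

By (1),

$$
(1+\eta)L(\eta)\ge\eta\Gamma+N_1\log\min(M,\eta^{-1/2})-5K\qquad(0<\eta\le1).\tag{16}
$$

Letting $\eta\downarrow0$ and taking expectations proves the bound on $\mathrm EL(0)$. For $\eta>1$, taking $\beta=0$ in (1) gives

$$
L(\eta)\ge\Gamma/2-K.\tag{17}
$$

*Step 4: the best weight.* Let $w_k$ be the fraction of $R_k$ that lies in block 0. Then $3/(8K)\le w_k\le\min(1/K,4/7)$. The $k$th term of $\Gamma$ lies between $\nu w_k+\log(1-w_k)$ and $\nu w_k$. Hence $3\nu/8-K\le\Gamma\le\nu$, and $\Gamma\ge\nu/4$ when $\nu\ge8K$.

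Put $z=\nu/(4K)\ge2$, so that $\Gamma\ge Kz$. If $\eta\le z^{-1/2}$, the logarithmic term in (16) is at least $(N_1/4)\log\min(M,z)$. If $z^{-1/2}<\eta\le1$, then $\eta\Gamma\ge K\sqrt z\ge(N_1/4)\log z$. Together with (17) and $L\ge0$, these bounds give

$$
\inf_{\eta\ge0}L(\eta)\ge\frac{N_1}8\log\min(M,z)-3K.
$$

Take expectations and use $3K<q\le4K$. ∎
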